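\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\DY}{\mathrm{DY}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf The exact limit of dimension-free guarantees for data-driven
operator splitting via minimal displacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sampled operator is cocoercive, data-driven operator splitting admits
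residual certificates that do not depend on the dimension of the problem. We
determine which other structural assumptions allow such certificates, and at
what accuracy. Consider any class of uniformly bounded and Lipschitz fixed-point
operators that is invariant under isometric embeddings, and let $\psi$ be the
supremum of the minimal displacements of its limits in Hilbert space. We prove
that $\psi$ is the exact statistical threshold under bounded noise. Every
residual above $\psi$ is attained with a dimension-free number of samples, by one
iteration that serves all classes. No dimension-free number of samples attains a
residual below $\psi$, even for an estimator that knows each sampled operator
everywhere and has unlimited computing power. Hence, a class can be solved from
data independently of the dimension if and only if its infinite-dimensional
limits have approximate solutions. We further show that, if every sample must be
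a $\Lambda$-Lipschitz map into the unit ball, the threshold equals Goebel's
minimal displacement function of Hilbert space. We illustrate the results on
monotone and potential problems, linear equations, and convex games.
\end{abstract}

\section{Introduction}
Many problems in optimization, control, and games reduce to finding a fixed point
of a splitting operator, such as that of Davis and Yin (DY)~\cite{DY,BC}. If one
of the operators involved is an expectation under an unknown distribution, it
must be estimated from data. The classical analysis makes the estimate accurate
at all points simultaneously, and its sample size grows with the number of
decision variables~\cite{SDR}.

Structure can remove this dependence. Martin, Fabiani, and Belgioioso~\cite{MFB}
recently bounded the true residual of the data-driven DY iteration by its
empirical residual plus a term that vanishes with the sample size and does not
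involve the dimension. Their argument requires every sampled operator to be
cocoercive. Other dimension-free guarantees are known for nonexpansive
maps~\cite{Dia26}, monotone Lipschitz inclusions~\cite{LK}, gradients of smooth
nonconvex functions~\cite{GL}, and cohypomonotone operators in a certain
parameter range~\cite{AKW}. Each result has its own algorithm and its own proof.
Together, they do not say what these assumptions have in common, nor how far they
can be relaxed.

Two kinds of negative results bear on this question. The first limits the number
of operator evaluations~\cite{NY}. In particular, fixed points of general
Lipschitz maps require exponentially many evaluations~\cite{HPV,ADD}. Such bounds
do not restrict a method that can evaluate its samples as often as it likes, and
the numbers of samples and of evaluations needed can be exponentially far
apart~\cite{FSS}. The second kind is statistical. Empirical solutions of convex
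problems can be spurious in high dimension~\cite{SSSS,Fel}, although
regularization cures this. For discontinuous monotone operators, Areces, Duchi,
and Sommers~\cite{ADS} show that every estimator has some dependence on the
dimension. Finally, learnability has been characterized through algorithmic
stability~\cite{SSSS}, but that theory concerns expected losses, whereas a
residual is a nonlinear function of an expectation.

In this paper, we give a necessary and sufficient condition, together with the
exact attainable accuracy. The relevant quantity is the \emph{minimal
displacement} $\inf_z\|z-T(z)\|$, introduced by Goebel~\cite{Goe}. It is zero for
continuous self-maps of a finite-dimensional ball, but can be positive for
Lipschitz self-maps of a Hilbert ball~\cite{LS}. Its role in computation with
exact evaluations is discussed by Diakonikolas~\cite{Dia25}, and Halpern
iterations attain Goebel's general upper bound on it~\cite{BCL}. We show that its
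exact value governs what can be learned from data. For a class $\T$ of
fixed-point operators, let $\psi(\T)$ be the supremum of the minimal
displacements of the Hilbert-space limits of $\T$. We first prove that a single
iteration certifies every residual above $\psi(\T)$ with a dimension-free sample
size (Theorem~\ref{th:upper}). We then prove that no estimator does so below
$\psi(\T)$ (Theorem~\ref{th:lower}). The main step converts an \emph{arbitrary}
infinite-dimensional map without approximate fixed points into a hard
finite-dimensional sampling problem, with no loss in the residual. Last, we carry
out this conversion with no loss in the Lipschitz constant either. This yields
the exact threshold when the sample-wise cocoercivity assumed in~\cite{MFB} is
relaxed by any given amount (Theorem~\ref{th:samplewise}).

The lower bounds build on two known ideas: the nested subspaces of oracle
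complexity~\cite{NY}, and the observation that, among sufficiently many rare
events, some occur in every sample~\cite{SSSS,Fel}. Our results locate the
threshold exactly. They rely on compactness, and give no explicit bound on the
iteration count above the threshold or on the dimension of the hard instances
below it.

\smallskip
\emph{Notation:} All Hilbert spaces are real. We write $\B_H$ and $\B_n$ for the
closed unit balls of $H$ and $\R^n$, and $\proj(w)=w/\max\{1,\|w\|\}$. An
isometry is a norm-preserving linear map, not necessarily onto. The resolvent of
$A$ is $J_{\gamma A}=(\Id+\gamma A)^{-1}$. The Gram matrix of a family of vectors
is the matrix of their inner products. A constant $\Lambda\ge1$ is fixed
throughout.

\section{Problem formulation}
We study the inclusion
\begin{equation}\label{eq:inclusion}
 0\in A(x)+B(x)+C(x),\qquad x\in\R^n,
\end{equation}
with $A$ and $B$ known and maximally monotone, and $C$ single-valued. For a step
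size $\gamma>0$, the DY operator and its residual are
\[
 T_{\DY}=\Id-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-\Id-\gamma CJ_{\gamma B}),
 \qquad \rho_{\DY}(z)=\|z-T_{\DY}(z)\|.
\]
If $\rho_{\DY}(z)=0$, then $J_{\gamma B}(z)$ solves~\eqref{eq:inclusion}. The
operator $C$ is available through a measurable oracle $O:\R^n\times\Xi\to\R^n$
and a dataset $\D$ of $N$ independent samples from an unknown distribution
$\Prob$ on $\Xi$. We keep the two noise assumptions of~\cite{MFB}, absorbing the
step size into the second.

\begin{assumption}\label{as:unbiased}
$\E_{\xi\sim\Prob}[O(x,\xi)]=C(x)$ for all $x$.
\end{assumption}
\begin{assumption}\label{as:noise}
$\gamma\|O(x,\xi)-O(x,\xi')\|\le\varsigma$ for all $x$, $\xi$, and $\xi'$.
\end{assumption}

Let $\widehat C_{\D}$ be the average of $O(\cdot,\xi)$ over $\D$, and let
$\widehat T_{\D}$ be the DY operator with $\widehat C_{\D}$ in place of $C$. Since
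$J_{\gamma A}$ is nonexpansive,
\begin{equation}\label{eq:pointwise}
 \|\widehat T_{\D}(z)-T_{\DY}(z)\|\le\gamma\|\widehat C_{\D}(x)-C(x)\|,
 \qquad x=J_{\gamma B}(z).
\end{equation}
We replace cocoercivity by membership in a general class.

\begin{definition}\label{def:class}
An \emph{operator class} is a nonempty set $\T$ of maps $T:\B_n\to\R^n$, of
varying dimension $n$, with two properties. Every $T\in\T$ is $\Lambda$-Lipschitz
and bounded in norm by $\Lambda$. If $T\in\T$ and $U:\R^n\to\R^{n'}$ is an
isometry, then $UTU^\top\in\T$.
\end{definition}
\begin{assumption}\label{as:class}
The restriction of $T_{\DY}$ to $\B_n$ belongs to $\T$.
\end{assumption}

The unit ball is the search region, after translation and scaling. Invariance
under isometries says that the structural assumption survives a rotation of the
coordinates and the addition of variables that are mapped to zero.

An \emph{estimator} is any, possibly randomized, rule that maps $\D\in\Xi^N$ to a
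point $\hat z\in\B_n$. It may depend on $\T$, $A$, $B$, $\gamma$, and the entire
function $O$, but not on $\Prob$. This covers every splitting scheme, with any
number of iterations and any regularization, as well as exhaustive search. Our
question is the following. For which $\epsilon$ is there a sample size $N$,
depending only on $\T$, $\varsigma$, $\epsilon$, and $\delta$, with which some
estimator guarantees
\begin{equation}\label{eq:goal}
 \Prob^N\big(\rho_{\DY}(\hat z)\le\epsilon\big)\ge1-\delta
\end{equation}
whenever Assumptions~\ref{as:unbiased}--\ref{as:class} hold?

\section{Main results}
The answer involves the maps that cannot be told apart from members of $\T$ at
finitely many points. The definition is modeled on finite representability of
Banach spaces.

\begin{definition}\label{def:limit}
Let $H$ be a Hilbert space. A map $\bar T:\B_H\to H$ is a \emph{limit} of $\T$
if, for any $x_1,\dots,x_k\in\B_H$, the Gram matrix of $(x_i,\bar T(x_i))_{i\le k}$
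is a limit of Gram matrices of families $(x_i',T(x_i'))_{i\le k}$ with $T\in\T$.
We set
\begin{equation}\label{eq:psi}
 \psi(\T)=\sup_{\bar T\text{ limit of }\T}\ \inf_{z\in\B_H}\|z-\bar T(z)\|.
\end{equation}
\end{definition}

Limits inherit every non-strict inequality among inner products that holds
throughout $\T$. In particular, they are $\Lambda$-Lipschitz and bounded by
$\Lambda$. They need not inherit the existence of a fixed point. Although
\eqref{eq:psi} involves neither data nor algorithms, we show next that it
separates the attainable values of $\epsilon$ in~\eqref{eq:goal} from the others.

\subsection{Certificates above the threshold via a universal iteration}
Fix a sequence of vectors $\lambda_t\in\mathbb Q^{t-1}$, $t\ge1$, in which every
finite rational vector appears after padding with zeros. For $T\in\T$, consider
\begin{equation}\label{eq:iteration}
 z_t=\proj\Big(\sum_{s<t}\lambda_{t,s}T(z_s)\Big),\qquad t\ge1,
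\end{equation}
so that $z_1=0$. The coefficients do not depend on $T$ or on $\T$.

\begin{lemma}\label{le:iteration}
For every $\epsilon>\psi(\T)$ there is $K\in\N$ such that
$\min_{t\le K}\|z_t-T(z_t)\|\le\epsilon$ for all $T\in\T$.
\end{lemma}
\begin{proof}
Otherwise, for each $k$ there is $T_k\in\T$ whose first $k$ iterates all have
residual greater than $\epsilon$. Denote its iterates by $z_{k,t}$, and let
$y_{k,t}=T_k(z_{k,t})$. These vectors are bounded, so along a diagonal subsequence
in $k$ all their inner products converge. The limiting kernel is positive
semidefinite. It is therefore the Gram kernel of vectors $(\bar z_t,\bar y_t)_{t\ge1}$
whose span is dense in a Hilbert space $H$. The relations
\[
 \bar z_t=\proj\Big(\sum_{s<t}\lambda_{t,s}\bar y_s\Big),\qquad
 \|\bar y_t-\bar y_s\|\le\Lambda\|\bar z_t-\bar z_s\|,\qquad
 \|\bar z_t-\bar y_t\|\ge\epsilon
\]
hold because each is a closed condition on finitely many inner products.

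By the first relation, the span of the $\bar y_t$ alone is dense in $H$. By the
choice of $(\lambda_t)$, the points $\bar z_t$ are then dense in $\B_H$. By the
second relation, $\bar z_t\mapsto\bar y_t$ extends to a Lipschitz map
$\bar T:\B_H\to H$. It satisfies Definition~\ref{def:limit} at the points
$\bar z_t$, and hence everywhere by density. By the third relation, its minimal
displacement is at least $\epsilon>\psi(\T)$, a contradiction.
\end{proof}

To run~\eqref{eq:iteration} on data, take disjoint batches $\D_1,\dots,\D_K$ of
$\lfloor N/K\rfloor$ samples and compute
\begin{equation}\label{eq:datadriven}
 \hat z_t=\proj\Big(\sum_{s<t}\lambda_{t,s}\hat y_s\Big),\qquad
 \hat y_t=\widehat T_{\D_t}(\hat z_t),\qquad t\le K.
\end{equation}
The output $\hat z$ is the first iterate that minimizes $\|\hat z_t-\hat y_t\|$.

\begin{theorem}\label{th:upper}
Let $\T$ be an operator class and $\epsilon>\psi(\T)$. There are $K$ and $c$,
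depending only on $\T$ and $\epsilon$, such that the following holds under
Assumptions~\ref{as:unbiased}--\ref{as:class}. For all $N\ge K$ and
$\delta\in(0,1)$, with probability at least $1-\delta$ the output
of~\eqref{eq:datadriven} satisfies
\[
 \rho_{\DY}(\hat z)\le\epsilon+c\,\varsigma\sqrt{\frac{\log(2K/\delta)}{N}}.
\]
\end{theorem}
\begin{proof}
Take $K$ from Lemma~\ref{le:iteration}, and let $b=\lfloor N/K\rfloor\ge N/(2K)$.
By~\cite[Theorem~3.5]{Pin}, a sum of $b$ independent centered vectors of norm at
most $\varsigma$ has norm at least $r$ with probability at most
$2\exp(-r^2/(2b\varsigma^2))$. Since $\hat z_t$ is independent of $\D_t$,
\eqref{eq:pointwise} and a union bound give, with probability at least $1-\delta$,
\[
 \|\hat y_t-T_{\DY}(\hat z_t)\|\le\nu:=2\varsigma\sqrt{K\log(2K/\delta)/N}
 \qquad\text{for all }t\le K.
\]
Let $z_t$ be the iterates~\eqref{eq:iteration} for $T_{\DY}$. Put
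$\Gamma=\max\{1,\max_{t\le K}\|\lambda_t\|_1\}$, $a_0=0$, and
$a_t=\max_{s\le t}\|\hat y_s-T_{\DY}(z_s)\|$. Then
$\|\hat z_t-z_t\|\le\Gamma a_{t-1}$ and $a_t\le\nu+\Lambda\Gamma a_{t-1}$, so
$a_K\le K(\Lambda\Gamma)^K\nu$. The claim follows from
\[
 \rho_{\DY}(\hat z)\le\min_{t\le K}\|\hat z_t-\hat y_t\|+\nu
 \le\epsilon+2\Gamma a_K+\nu.\qedhere
\]
\end{proof}

The iteration~\eqref{eq:datadriven} evaluates each sample at one point only. One
might expect that full knowledge of the sampled operators would lower the
threshold. We now show that it does not.

\subsection{Impossibility below the threshold via random trees}
We first replace an infinite-dimensional map by a member of $\T$ whose approximate
fixed points all reach the end of a long chain of subspaces. We then arrange
copies of this chain along the branches of a binary tree, and hide the true branch
from the data.

For a chain of subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_h$, let
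$P_j$ be the orthogonal projection onto $V_j$, and put $Q_j=\Id-P_j$ and
$\Pi_j=P_j-P_{j-1}$. Define
\begin{equation}\label{eq:dj}
\begin{aligned}
 d_j(x,y)^2&=\|P_{j-1}(x-y)\|^2+\|Q_{j-1}x\|^2+\|Q_{j-1}y\|^2\\
 &=\|x-y\|^2+2\langle Q_{j-1}x,Q_{j-1}y\rangle.
\end{aligned}
\end{equation}
This is the squared distance between $x$ and $y$ when they are placed in two
copies of the space that share $V_{j-1}$ and are otherwise orthogonal. Given a map
$T$ and $\eta\in(0,1]$, we call $x$ \emph{quiet at level $j$} if
$\|\Pi_jx\|\le\eta$ and $\|\Pi_jT(x)\|\le\eta$.

\begin{definition}\label{def:ladder}
An \emph{$(h,\eta,\epsilon,L)$-ladder} for $T:\B_m\to\R^m$ is a chain as above,
with $V_h=\R^m$, such that
\begin{equation}\label{eq:L1}
 \|x-T(x)\|\ge\epsilon\qquad\text{for all }x\in\B_m\cap V_{h-1},
\end{equation}
and, for all $1\le j\le h$ and all $x,y\in\B_m$ that are quiet at level $j$,
\begin{equation}\label{eq:L2}
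 d_j(T(x),T(y))^2\le L^2d_j(x,y)^2+16\Lambda^2\eta.
\end{equation}
\end{definition}

\begin{lemma}\label{le:ladder}
Let $0<\epsilon<\psi(\T)$. For all $h\in\N$ and $\eta\in(0,1]$, some $T\in\T$ has
an $(h,\eta,\epsilon,2\Lambda)$-ladder.
\end{lemma}
\begin{proof}
Choose $\kappa\in(0,\eta]$ and a limit $\bar T:\B_H\to H$ with minimal
displacement at least $\epsilon+\kappa$. Let $r=\kappa/(4\Lambda)$ and
$W_0=\{0\}$. For $j=0,\dots,h-1$, take a finite $r$-net $X_j$ of $\B_H\cap W_j$,
and set $W_{j+1}=W_j+\operatorname{span}\bar T(X_j)$. Let $X=\bigcup_{j<h}X_j$.

We use the following fact. If $w_1,\dots,w_k$ span $W$, and
$w'_1,\dots,w'_k\in\R^m$ have a sufficiently close Gram matrix, then some isometry
$U:W\to\R^m$ makes all $\|Uw_i-w'_i\|$ as small as desired. To see this, select a
basis among the $w_i$, apply the Gram--Schmidt process to it and to its primed
counterpart, and let $U$ match the two orthonormal systems. Then $\|Uw_i-w_i'\|$
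is a continuous function of the primed Gram matrix, and it vanishes when the two
matrices agree.

Apply this fact to the family $(x,\bar T(x))_{x\in X}$, which spans $W_h$. By
Definition~\ref{def:limit} and Lipschitz continuity, there are $T\in\T$ and an
isometry $U:W_h\to\R^m$ with $\|T(Ux)-U\bar T(x)\|\le\kappa/2$ for all $x\in X$.
Set $V_j=UW_j$ for $j<h$, and $V_h=\R^m$.

Let $j<h$ and $x\in\B_m\cap V_j$. Some $x'\in X_j$ has $\|x-Ux'\|\le r$, and then
$\|T(x)-U\bar T(x')\|\le3\kappa/4$. Hence
$\|x-T(x)\|\ge\epsilon+\kappa-r-3\kappa/4\ge\epsilon$, which proves~\eqref{eq:L1}.
Since $U\bar T(x')\in V_{j+1}$, we also obtain $\|Q_{j+1}T(x)\|\le\eta$.

Now let $x\in\B_m$ be quiet at level $j$. The last bound, applied to $P_{j-1}x$,
gives
\[
 \|Q_{j-1}T(x)\|\le\|\Pi_jT(x)\|+\|Q_jT(P_{j-1}x)\|+\Lambda\|Q_{j-1}x\|
 \le2\eta+\Lambda\|Q_{j-1}x\|.
\]
Moreover, $\|P_{j-1}(T(x)-T(y))\|^2\le\Lambda^2\|x-y\|^2\le2\Lambda^2d_j(x,y)^2$.
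For quiet $x$ and $y$, these bounds yield
$d_j(T(x),T(y))^2\le4\Lambda^2d_j(x,y)^2+16\eta^2$, which implies~\eqref{eq:L2}.
\end{proof}

To remove the additive error in~\eqref{eq:L2}, we use a standard consequence of
the Kirszbraun--Valentine theorem~\cite{Val}. That theorem states that a Lipschitz
map from a subset of a Hilbert space into a Hilbert space extends to the whole
space with the same constant.

\begin{lemma}\label{le:extension}
Let $L,\beta>0$, and let $(a_i,b_i)_{i\in I}$ be a family in $\R^n\times R\B_n$ with
$\|b_i-b_k\|^2\le L^2\|a_i-a_k\|^2+2\beta^2$ for all $i,k$. There is an
$L$-Lipschitz map $F:\R^n\to R\B_n$ with $\|F(a_i)-b_i\|\le\beta$ for all $i$.
\end{lemma}
\begin{proof}
Let $(e_i)$ be the standard basis of $\ell_2(I)$. The map
$(a_i,\beta e_i/L)\mapsto b_i$ is $L$-Lipschitz on a subset of
$\R^n\oplus\ell_2(I)$. Extend it, project its values onto $R\B_n$, and restrict it
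to $\R^n\oplus\{0\}$. The claim follows because $(a_i,0)$ is at distance $\beta/L$
from $(a_i,\beta e_i/L)$.
\end{proof}

The next proposition turns any sufficiently long ladder into a hard sampling
problem.

\begin{proposition}\label{pr:tree}
For all $N\in\N$ and $\tau\in(0,1)$, there are $h$ and $\eta$, depending only on
$N$, $\tau$, and $\Lambda$, with the following property. Let $T:\B_m\to R\B_m$ be
$\Lambda$-Lipschitz and have an $(h,\eta,\epsilon,L)$-ladder, where
$R\le\Lambda\le L\le2\Lambda$. Then there exist a dimension $n$, a finite set
$\Xi$, $L$-Lipschitz maps $S(\cdot,\xi):\B_n\to R\B_n$, and a finite family of
distributions $\Prob_\pi$ on $\Xi$ and isometries $U_\pi:\R^m\to\R^n$, such that
the maps $T_\pi=U_\pi TU_\pi^\top$ satisfy:
\begin{enumerate}
\item[(i)] $\E_{\xi\sim\Prob_\pi}\|S(z,\xi)-T_\pi(z)\|\le\tau$ for all $z\in\B_n$
and all $\pi$;
\item[(ii)] for every estimator $\hat z$, there is $\pi$ with
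$\Prob_\pi^N\big(\|\hat z-T_\pi(\hat z)\|<\epsilon-\tau\big)\le\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Parameters.} Choose $\eta\in(0,1]$, and then $\alpha\in(0,1)$, such that
\begin{equation}\label{eq:par1}
 3\Lambda\sqrt\eta+2\Lambda\sqrt\alpha+4\Lambda^3\alpha/\eta^2\le\tau.
\end{equation}
Next choose $k_0\in\N$, and then $h$, such that
\begin{equation}\label{eq:par2}
 2^{-k_0}+\Pr\big(\operatorname{Bin}(h,\alpha^N)<k_0\big)\le\frac{\tau^3}{4\Lambda^2}.
\end{equation}

\emph{The space.} Consider the complete binary tree of height $h$. To each node $v$
at depth $j\ge1$, attach a copy $E_v$ of the range of $\Pi_j$. Let $\R^n$ be the
orthogonal sum of these copies, and write $z_v$ for the component of $z$ in $E_v$.
For a leaf $\ell$, let $U_\ell:\R^m\to\R^n$ be the isometry that places $\Pi_jx$ at
the depth-$j$ node of the branch leading to $\ell$. If the last common ancestor of
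two distinct leaves $\ell$ and $\ell'$ has depth $j-1$, then
\begin{equation}\label{eq:branches}
 \|U_\ell x-U_{\ell'}y\|=d_j(x,y).
\end{equation}

\emph{The distributions.} The parameter $\pi$ assigns to every internal node $v$ a
preferred child $\pi(v)$. Following preferred children from the root leads to a
leaf $\ell(\pi)$, and we set $U_\pi=U_{\ell(\pi)}$. A sample $\xi\sim\Prob_\pi$ is a
random subtree grown from the root. Whenever an internal node belongs to $\xi$, so
does its preferred child, and its other child is included independently with
probability $\alpha$. A node is a \emph{fork} of $\xi$ if both of its children
belong to $\xi$. Let $\Xi$ be the set of subtrees that can arise for some $\pi$.

\emph{The sampled maps.} Fix $\xi\in\Xi$. Let $I_\xi$ be the set of pairs
$(\ell,x)$ such that $\ell$ is a leaf in $\xi$, and $x\in\B_m$ is quiet at level $j$
whenever the depth-$(j-1)$ ancestor of $\ell$ is a fork of $\xi$. Any two pairs
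$(\ell,x),(\ell',y)\in I_\xi$ satisfy
\[
 \|U_\ell T(x)-U_{\ell'}T(y)\|^2\le L^2\|U_\ell x-U_{\ell'}y\|^2+16\Lambda^2\eta.
\]
For $\ell=\ell'$, this follows from the Lipschitz continuity of $T$. For
$\ell\ne\ell'$, the last common ancestor is a fork of $\xi$, so it follows
from~\eqref{eq:L2} and~\eqref{eq:branches}. Lemma~\ref{le:extension} gives an
$L$-Lipschitz map $F_\xi:\R^n\to R\B_n$ with
\begin{equation}\label{eq:F}
 \|F_\xi(U_\ell x)-U_\ell T(x)\|\le3\Lambda\sqrt\eta
 \qquad\text{for all }(\ell,x)\in I_\xi.
\end{equation}
Define $S(z,\xi)=F_\xi(P_\xi z)$, where $P_\xi$ sets to zero the components $z_v$
with $v\notin\xi$. This definition does not involve $\pi$.

\emph{Proof of (i).} Fix $\pi$ and $z\in\B_n$, and let $\ell=\ell(\pi)$ and
$x=U_\ell^\top z$. The branch leading to $\ell$ always lies in $\xi$, and every other
node lies in $\xi$ with probability at most $\alpha$. Hence
$\E\|P_\xi z-U_\ell x\|^2\le\alpha$.

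Since $\sum_j(\|\Pi_jx\|^2+\|\Pi_jT(x)\|^2)\le2\Lambda^2$, the point $x$ fails to be
quiet at no more than $2\Lambda^2/\eta^2$ levels. Each proper ancestor of $\ell$ is
a fork with probability $\alpha$. Thus $(\ell,x)\notin I_\xi$ with probability at
most $2\Lambda^2\alpha/\eta^2$, and in that event the left-hand side of~\eqref{eq:F}
is still at most $2\Lambda$. By~\eqref{eq:par1},
\[
 \E\|S(z,\xi)-T_\pi(z)\|
 \le L\sqrt\alpha+3\Lambda\sqrt\eta+4\Lambda^3\alpha/\eta^2\le\tau.
\]

\emph{Proof of (ii).} With the same notation, $U_\ell^\top(z-T_\pi(z))=x-T(x)$ and
$\|x-P_{h-1}x\|=\|z_\ell\|$. Applying~\eqref{eq:L1} to $P_{h-1}x$, we get
\begin{equation}\label{eq:leaf}
 \|z-T_\pi(z)\|\ge\|x-T(x)\|\ge\epsilon-2\Lambda\|z_{\ell(\pi)}\|.
\end{equation}
A good estimate must therefore have a substantial component at the true leaf.

Draw $\pi$ uniformly at random, and then draw $\D\sim\Prob_\pi^N$. The likelihood
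$\Prob_\pi(\xi)$ is a product over the internal nodes $v\in\xi$. A fork contributes
the factor $\alpha$, whatever $\pi(v)$ is. Any other node contributes $1-\alpha$ if
its child in $\xi$ is $\pi(v)$, and zero otherwise. Given $\D$, the variables
$\pi(v)$ are therefore independent, and $\pi(v)$ is uniform at each node that is a
fork of all $N$ samples. Let $k(\ell)$ be the number of such nodes among the proper
ancestors of $\ell$. Then
\[
 \Pr\big(\ell(\pi)=\ell\mid\D\big)\le2^{-k(\ell)}\qquad\text{for every leaf }\ell.
\]
On the other hand, $k(\ell(\pi))$ has the law $\operatorname{Bin}(h,\alpha^N)$. Given
$\D$, the estimate $\hat z$ is independent of $\pi$, and
$\sum_\ell\|\hat z_\ell\|^2\le1$. By~\eqref{eq:par2},
\[
 \E\|\hat z_{\ell(\pi)}\|^2
 \le\Pr\big(k(\ell(\pi))<k_0\big)+\E\sum_{\ell:\,k(\ell)\ge k_0}2^{-k_0}\|\hat z_\ell\|^2
 \le\frac{\tau^3}{4\Lambda^2}.
\]
By Markov's inequality, $2\Lambda\|\hat z_{\ell(\pi)}\|>\tau$ with probability at
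most $\tau$. In view of~\eqref{eq:leaf}, the bound in (ii) holds on average over
$\pi$, and hence for some $\pi$.
\end{proof}

We can now prove the converse of Theorem~\ref{th:upper}.

\begin{theorem}\label{th:lower}
Let $\T$ be an operator class, $0\le\epsilon<\psi(\T)$, $N\in\N$, and
$\delta\in(0,1)$. There are a dimension $n$, an oracle on a finite sample space,
and finitely many distributions with the following properties. Each distribution
satisfies Assumptions~\ref{as:unbiased}--\ref{as:class} with $A=B=0$, $\gamma=1$,
and $\varsigma=4\Lambda$. For every estimator, one of these distributions gives
\begin{equation}\label{eq:failure}
 \Prob^N\big(\rho_{\DY}(\hat z)\le\epsilon\big)\le\delta.
\end{equation}
Moreover, the variance $\sup_x\E\|O(x,\xi)-C(x)\|^2$ can be made arbitrarily small.
\end{theorem}
\begin{proof}
Choose $\epsilon'\in(\epsilon,\psi(\T))$ and
$0<\tau<\min\{\epsilon'-\epsilon,\delta/(N+1)\}$. Take $h$ and $\eta$ from
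Proposition~\ref{pr:tree}. By Lemma~\ref{le:ladder}, some $T\in\T$ has an
$(h,\eta,\epsilon',2\Lambda)$-ladder. Apply the proposition with $R=\Lambda$. Each
$T_\pi$ belongs to $\T$ by Definition~\ref{def:class}.

It remains to make the mean exactly $T_\pi$. For each $\pi$, add a symbol $*_\pi$ to
$\Xi$ and set
\[
 S(z,*_\pi)=T_\pi(z)+\frac{1-\tau}{\tau}
 \Big(T_\pi(z)-\E_{\xi\sim\Prob_\pi}[S(z,\xi)]\Big).
\]
Let $\Prob'_\pi$ return $*_\pi$ with probability $\tau$, and a draw from $\Prob_\pi$
otherwise. Under $\Prob'_\pi$, the mean of $S(z,\xi)$ is $T_\pi(z)$. By (i),
$\|S(z,*_\pi)-T_\pi(z)\|\le1$. Hence all values of $S$ have norm at most $2\Lambda$,
and the variance is at most $2\Lambda\tau+\tau$.

Define $O(x,\xi)=x-S(\proj(x),\xi)$. With $A=B=0$ and $\gamma=1$, we have
$T_{\DY}=\Id-C$, which equals $T_\pi$ on $\B_n$. The three assumptions therefore
hold. The laws of $N$ samples from $\Prob'_\pi$ and from $\Prob_\pi$ differ by at
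most $N\tau$ in total variation. Since $\epsilon<\epsilon'-\tau$, (ii) bounds the
probability in~\eqref{eq:failure} by $(N+1)\tau\le\delta$ for some $\pi$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} answer our question for every operator
class and every $\varsigma\ge4\Lambda$, except at the single value
$\epsilon=\psi(\T)$. In particular, \emph{dimension-free certificates of arbitrary
accuracy exist if and only if every limit of $\T$ has approximate fixed points.}
Below the threshold, no dimension-free sample size guarantees even a fixed positive
probability of success.

\begin{remark}
Some lower bound on $\varsigma$ is needed, since a single sample determines
$T_{\DY}$ everywhere to within $\varsigma$. Note also that Theorem~\ref{th:lower}
imposes the structural assumption on the true operator only. Its sampled maps need
not belong to $\T$, and the rare samples $*_\pi$ can have a large Lipschitz
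constant. The next subsection removes both features for Lipschitz self-maps.
\end{remark}

\subsection{The exact threshold under sample-wise structure}
In~\cite{MFB}, each sampled operator has the same structure as the true one. We now
adopt this convention.

\begin{assumption}\label{as:samplewise}
$A=B=0$, $\gamma=1$, and $O(x,\xi)=x-S(x,\xi)$, where $S(\cdot,\xi):\R^n\to\B_n$ is
$\Lambda$-Lipschitz for every $\xi\in\Xi$.
\end{assumption}

Writing $\Delta=O(x,\xi)-O(y,\xi)$, the Lipschitz condition is equivalent to
\begin{equation}\label{eq:defect}
 \langle\Delta,x-y\rangle\ge\frac12\|\Delta\|^2-\frac{\Lambda^2-1}{2}\|x-y\|^2.
\end{equation}
For $\Lambda=1$, this is the sample-wise cocoercivity of~\cite{MFB}, and $\Lambda-1$
measures its violation. By Brouwer's theorem, the true problem and every empirical
problem have exact solutions.

Goebel's function $\psi_{\mathrm H}(\Lambda)$ is the supremum of the minimal
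displacements of all $\Lambda$-Lipschitz self-maps of Hilbert balls~\cite{Goe,GK}.
To show that it is the threshold, we need ladders with $L=\Lambda$ instead of
$L=2\Lambda$. We obtain them by making each level so large that the behavior of any
quiet point recurs in fresh orthogonal directions. Two branches can then be
compared inside the original map. The argument is analogous to amalgamation over an
elementary submodel in model theory, but it uses only compactness.

\begin{lemma}\label{le:sharp}
Let $0<\epsilon<\psi_{\mathrm H}(\Lambda)$. For all $h\in\N$ and $\eta\in(0,1]$, some
$\Lambda$-Lipschitz map $T:\B_m\to\B_m$ has an $(h,\eta,\epsilon,\Lambda)$-ladder.
\end{lemma}
\begin{proof}
Choose $\kappa>0$ and a $\Lambda$-Lipschitz map $\bar T:\B_H\to\B_H$ with minimal
displacement at least $\epsilon+\kappa$. We construct finite-dimensional subspaces
$V_j\subseteq H$ by induction, starting from $V_0=\{0\}$.

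Given $V_{j-1}$, write $P=P_{j-1}$ and $Q=\Id-P$. The \emph{profile} of $x\in\B_H$ is
\[
 \Phi(x)=\big(Px,\ P\bar T(x),\ \|Qx\|,\ \|Q\bar T(x)\|\big).
\]
Profiles lie in the compact set $(\B_H\cap V_{j-1})^2\times[0,1]^2$. By the first
line of~\eqref{eq:dj}, there is a continuous function $G$ of two points of this set
such that
\[
 G(\Phi(x),\Phi(y))=d_j(\bar T(x),\bar T(y))^2-\Lambda^2d_j(x,y)^2.
\]
For a finite-dimensional subspace $W\supseteq V_{j-1}$ with projection $P_W$, let
\[
 X_W=\{x\in\B_H:\ \|P_WQx\|\le\eta,\ \|P_WQ\bar T(x)\|\le\eta\},
\]
and let $\mathcal K_W$ be the closure of $\Phi(X_W)$. These sets shrink as $W$ grows.

Suppose that $a$ and $b$ belong to every $\mathcal K_W$. Pick $x$ with $\Phi(x)$
arbitrarily close to $a$, and let $W=V_{j-1}+\operatorname{span}\{x,\bar T(x)\}$. Then
pick $y\in X_W$ with $\Phi(y)$ arbitrarily close to $b$. Since $Qx$ and $Q\bar T(x)$
lie in $W\cap\B_H$,
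\[
 |\langle Qx,Qy\rangle|\le\eta,\qquad|\langle Q\bar T(x),Q\bar T(y)\rangle|\le\eta.
\]
The second line of~\eqref{eq:dj} and the Lipschitz continuity of $\bar T$ now give
$G(\Phi(x),\Phi(y))\le2\eta+2\Lambda^2\eta$. By continuity, $G(a,b)\le4\Lambda^2\eta$.

It follows that the compact sets
$\{(a,b)\in\mathcal K_W\times\mathcal K_W:G(a,b)\ge16\Lambda^2\eta\}$ have empty
intersection. Finitely many of them then have empty intersection, and the set
corresponding to the sum $W$ of their subspaces is empty. Choose a
finite-dimensional $V_j\supseteq W$ such that the compact set
$\bar T(\B_H\cap V_{j-1})$ lies within distance $\kappa$ of $V_j$. The points that are
quiet at level $j$ form the set $X_{V_j}\subseteq X_W$. Thus $\bar T$
satisfies~\eqref{eq:L2} at level $j$ with $L=\Lambda$.

Finally, identify $V_h$ with $\R^m$ and let $T=P_h\bar T$ on $\B_m$. Passing from
$\bar T$ to $T$ does not change which points of $\B_m$ are quiet, and it can only
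decrease the left-hand side of~\eqref{eq:L2}. On $\B_m\cap V_{h-1}$, we have
$\|T(x)-\bar T(x)\|\le\kappa$, which gives~\eqref{eq:L1}.
\end{proof}

\begin{theorem}\label{th:samplewise}
Under Assumptions~\ref{as:unbiased} and~\ref{as:samplewise}, the threshold for
dimension-free certificates is $\psi_{\mathrm H}(\Lambda)$:
\begin{enumerate}
\item[(i)] For $\epsilon>\psi_{\mathrm H}(\Lambda)$, the bound of
Theorem~\ref{th:upper} holds with $\varsigma=2$, and with $K$ and $c$ depending only
on $\Lambda$ and $\epsilon$.
\item[(ii)] For $0\le\epsilon<\psi_{\mathrm H}(\Lambda)$, $N\in\N$, and
$\delta\in(0,1)$, there is an oracle satisfying Assumption~\ref{as:samplewise} for
which every estimator obeys~\eqref{eq:failure} under some distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
The $\Lambda$-Lipschitz self-maps of Euclidean unit balls form an operator class that
contains the restriction of $T_{\DY}=\E[S(\cdot,\xi)]$ to $\B_n$. Its limits are
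$\Lambda$-Lipschitz self-maps of Hilbert balls, so its threshold is at most
$\psi_{\mathrm H}(\Lambda)$. Theorem~\ref{th:upper} gives (i).

For (ii), choose $\epsilon'\in(\epsilon,\psi_{\mathrm H}(\Lambda))$ and
$0<\tau<\min\{\delta,(\epsilon'-\epsilon)/2\}$. Apply Proposition~\ref{pr:tree}, with
$R=1$ and $L=\Lambda$, to an $(h,\eta,\epsilon',\Lambda)$-ladder from
Lemma~\ref{le:sharp}. Extend each $S(\cdot,\xi)$ to $\R^n$ by composing it with
$\proj$, so that Assumption~\ref{as:samplewise} holds. Under $\Prob_\pi$, part (i) of
the proposition gives $\|T_{\DY}(z)-T_\pi(z)\|\le\tau$ for every $z\in\B_n$. Hence
$\rho_{\DY}(\hat z)\le\epsilon$ implies $\|\hat z-T_\pi(\hat z)\|<\epsilon'-\tau$. By
part (ii) of the proposition, this event has probability at most $\tau\le\delta$ for
some $\pi$.
\end{proof}

It is known that $\psi_{\mathrm H}(\Lambda)\le1-1/\Lambda$, and that
$\psi_{\mathrm H}(\Lambda)\to1$ as $\Lambda\to\infty$~\cite{Goe,GK}. By~\cite{LS}, some
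self-map $T_0$ of the unit ball of $\ell_2$ is Lipschitz, with a constant
$\Lambda_0\ge2$, and has minimal displacement $d_0>0$. The map $(1-s)\Id+sT_0$, with
$s=(\Lambda-1)/(\Lambda_0-1)$, then shows that
\begin{equation}\label{eq:slope}
 \psi_{\mathrm H}(\Lambda)\ge\frac{d_0}{\Lambda_0-1}\,(\Lambda-1)
 \qquad\text{for }\Lambda\in[1,2].
\end{equation}
Any positive violation of cocoercivity in~\eqref{eq:defect} therefore leaves a
residual, proportional to the violation when it is small, that no dimension-free
sample size removes. For large $\Lambda$, this residual approaches $1$, which the
origin achieves without any data.

\section{Examples}
The hard instances above are too large to simulate. We instead illustrate how the
theorems reduce statistical questions to deterministic ones.

\begin{example}[Monotone and potential problems]
Let $\T$ consist of the $\Lambda$-Lipschitz self-maps $T$ of unit balls for which
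$\Id-T$ is monotone. Every limit $\bar T$ has the same properties. For $\mu\in(0,1)$,
the map $\Id-(1-\mu)\bar T$ is Lipschitz and $\mu$-strongly monotone. Hence
$(1-s)\Id+s(1-\mu)\bar T$ is a contraction of the ball for small $s>0$. Its fixed
point has residual at most $\mu$, so $\psi(\T)=0$.

Now let $\T$ consist of the $\Lambda$-Lipschitz self-maps that are gradients. Riemann
sums of line integrals are functions of Gram matrices, with a discretization error
controlled by $\Lambda$. A limit $\bar T$ thus has zero integral around every
triangle, and $\bar T=\nabla f$ for some bounded $f$. Gradient steps on
$\|z\|^2/2-f(z)$ with step size $1/(1+\Lambda)$ remain in the ball and decrease this
function by at least $\|z-\bar T(z)\|^2/(2+2\Lambda)$. Again $\psi(\T)=0$. The known
dimension-free solvability of these two classes thus has a common cause.
\end{example}

\begin{example}[Perfectly conditioned linear equations]
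Let $\T$ consist of the maps $T(z)=z-(Mz-b)$ with $M$ orthogonal and $\|b\|=1$. This is
an operator class with $\Lambda=3$, because $\Id-UU^\top+UMU^\top$ is orthogonal for
every isometry $U$. Each member has the fixed point $M^\top b$ in the unit ball.
Taking cyclic shifts of growing length and $b=e_1$ yields a limit in which $M$ is the
right shift on $\ell_2$. There, $\|Mz-e_1\|^2=\|z\|^2+1$. Since the origin always has
residual $1$, we obtain $\psi(\T)=1$. By Theorem~\ref{th:lower}, under a general
bounded-noise oracle, no dimension-free sample size guarantees a fixed improvement
on the origin.

The operators $C(z)=Mz-b$ are $1$-Lipschitz and $1$-cohypomonotone, the latter meaning
that $\langle C(x)-C(y),x-y\rangle\ge-\|C(x)-C(y)\|^2$. Dimension-free stochastic
methods exist when the product of the Lipschitz and cohypomonotonicity constants is
less than one~\cite{AKW}. In our model, the obstruction at the value one is
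statistical, and more computation does not remove it.
\end{example}

\begin{example}[Convex games]
Let $S$ satisfy Assumption~\ref{as:samplewise}, and write $T=\E[S(\cdot,\xi)]$. Two
players choose $u,v\in\B_n$ and incur the costs $\frac12\E\|u-S(v,\xi)\|^2$ and
$\frac12\|v-u\|^2$, respectively. Each cost is strongly convex in the player's own
variable, an equilibrium exists, and the game is monotone if $\Lambda=1$. The players
can gain $\frac12\|u-T(v)\|^2$ and $\frac12\|v-u\|^2$ by deviating, and the larger gain
is at least $\frac18\|v-T(v)\|^2$. By Theorem~\ref{th:samplewise}, for every
$\Lambda>1$, no dimension-free sample size yields a
$(\psi_{\mathrm H}(\Lambda)^2/9)$-Nash equilibrium. This tolerance is positive
by~\eqref{eq:slope}.
\end{example}

\section{Conclusion}
We characterized the residuals that can be certified from a number of samples
independent of the dimension. For every operator class, the threshold is the
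supremum of the minimal displacements of its Hilbert-space limits. One iteration
reaches every level above it, and unrestricted use of the sampled operators reaches
none below it. For sample-wise Lipschitz maps into the ball, the threshold is
Goebel's function, which becomes positive as soon as cocoercivity is relaxed.
Explicit sample sizes just above the threshold remain open. So does the question of
which other classes keep their threshold when every sampled operator must belong to
the class.

\begin{thebibliography}{99}

\bibitem{DY} D.~Davis and W.~Yin, ``A three-operator splitting scheme and its
optimization applications,'' \emph{Set-Valued Var. Anal.}, vol.~25, 2017.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski, \emph{Lectures on
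Stochastic Programming}, 3rd~ed. SIAM, 2021.

\bibitem{MFB} A.~Martin, F.~Fabiani, and G.~Belgioioso, ``Finite-sample guarantees
for data-driven operator splitting methods via martingale inequalities,''
arXiv:2609.16353, 2026.

\bibitem{Dia26} J.~Diakonikolas, ``Solving stochastic fixed-point equations with
high probability,'' arXiv:2607.09097, 2026.

\bibitem{LK} S.~Lee and D.~Kim, ``Accelerated algorithms for stochastic monotone
inclusions with fixed queries,'' arXiv:2609.35631, 2026.

\bibitem{GL} S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for
nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, 2013.

\bibitem{AKW} A.~Alacaoglu, D.~Kim, and S.~J. Wright, ``Revisiting inexact
fixed-point iterations for min-max problems: Stochasticity and structured
nonconvexity,'' in \emph{Proc. ICML}, 2024.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method
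Efficiency in Optimization}. Wiley, 1983.

\bibitem{HPV} M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis, ``Exponential
lower bounds for finding Brouwer fixed points,'' \emph{J. Complexity}, vol.~5, 1989.

\bibitem{ADD} I.~Attias, Y.~Dagan, C.~Daskalakis, R.~Yao, and M.~Zampetakis, ``Fixed
point computation: Beating brute force with smoothed analysis,'' arXiv preprint, 2025.

\bibitem{FSS} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and
B.~Woodworth, ``The complexity of making the gradient small in stochastic convex
optimization,'' in \emph{Proc. COLT}, 2019.

\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan,
``Learnability, stability and uniform convergence,'' \emph{J. Mach. Learn. Res.},
vol.~11, 2010.

\bibitem{Fel} V.~Feldman, ``Generalization of ERM in stochastic convex optimization:
The dimension strikes back,'' in \emph{Proc. NeurIPS}, 2016.

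\bibitem{ADS} F.~Areces, J.~C. Duchi, and M.~Sommers, ``Random tilts to find
stationary points in stochastic convex optimization,'' arXiv:2609.17798, 2026.

\bibitem{Goe} K.~Goebel, ``On the minimal displacement of points under Lipschitzian
mappings,'' \emph{Pacific J. Math.}, vol.~45, 1973.

\bibitem{LS} P.~K. Lin and Y.~Sternfeld, ``Convex sets with the Lipschitz fixed point
property are compact,'' \emph{Proc. Amer. Math. Soc.}, vol.~93, 1985.

\bibitem{Dia25} J.~Diakonikolas, ``Pushing the complexity boundaries of fixed-point
equations: Adaptation to contraction and controlled expansion,'' arXiv:2506.17698, 2025.

\bibitem{BCL} M.~Bravo, R.~Cominetti, and J.~Lee, ``Minimax-optimal Halpern iterations
for Lipschitz maps,'' arXiv preprint, 2026.

\bibitem{Pin} I.~Pinelis, ``Optimum bounds for the distributions of martingales in
Banach spaces,'' \emph{Ann. Probab.}, vol.~22, 1994.

\bibitem{Val} F.~A. Valentine, ``A Lipschitz condition preserving extension for a
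vector function,'' \emph{Amer. J. Math.}, vol.~67, 1945.

\bibitem{GK} K.~Goebel and W.~A. Kirk, \emph{Topics in Metric Fixed Point Theory}.
Cambridge University Press, 1990.

\end{thebibliography}
\end{document}
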